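\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{Worst-Case H\"older Exponent and Order of Convexity of the
Value Function in Multi-input Maximum Hands-off Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Optimal control, sparse control, value function, H\"older continuity,
uniform convexity, linear systems.
\end{keyword}

\begin{abstract}
We consider maximum hands-off control of a linear time-invariant plant
with $n$ states and $m$ inputs, each bounded by one, the cost being the
sum of the $L^0$ norms of the inputs. For one input, the value function
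is known to be continuous if the plant is controllable, and strictly
convex if the state matrix is also nonsingular. We prove that for every
plant it is H\"older continuous on the closed reachable set with
exponent $1/\Pi(n,m)$, where $\Pi(n,m)$ is the largest product of at
most $m$ positive integers whose sum is at most $n$. For all $n$ and $m$
there is a stable controllable plant for which no larger exponent holds.
The worst exponent is thus $1/n$ for one input, but $3^{-n/3}$ when $3$
divides $n$ and $m\geq n/3$. If the horizon is shorter than half the
period of every oscillatory mode, the worst exponent is exactly
$1/\Pi(n,\lceil m/2\rceil)$. The sets of optimal controls satisfy the
same estimates in $L^1$. We also prove that the value function is
strictly convex if and only if the state matrix is nonsingular on the
controllable subspace, and in that case we determine its exact order of
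uniform convexity.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

An actuator that is switched off uses no fuel and needs no
communication. \emph{Maximum hands-off control} \cite{NQN} makes this a
design objective: among the bounded controls that bring the state to the
origin at a given time, it selects one for which the total running time
of the actuators, the $L^0$ norm, is least. A recent account of this and
related sparsity problems is given in \cite{Survey}.

The least running time $V(\xi)$, as a function of the initial state, is
the value function. Its modulus of continuity tells how much sparsity an
error in the initial state can cost. Ikeda and Nagahara \cite{IN14}
proved that $V$ is continuous and strictly convex on the reachable set
$\cR$ when the plant $\dot x=Ax+Bu$ has one input, is controllable, and
has a nonsingular matrix $A$. They later obtained continuity and
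convexity without the condition on $A$ \cite{IN16}; see \cite{INO} for
discrete-valued control. These results are qualitative and concern a
single input. Continuity of the optimal $L^1$ cost for controls in a
Euclidean ball is studied in \cite{AK}, and H\"older estimates for an
$L^1$ cost without a magnitude constraint in \cite{Pra}. H\"older
stability of bang-bang controls is well developed for problems with a
free terminal state \cite{QV,DV}.

The difficulty lies at the boundary of $\cR$, since a convex function is
locally Lipschitz in the interior of its domain. With one input, $V$ is
constant on the boundary, and the proofs of continuity in
\cite{IN14,IN16,INO} use this fact. With several inputs this is false,
already for two decoupled scalar plants. Moreover, the correction made
by one saturated input may disturb a part of the state that a second
saturated input has to correct, and so on.

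In this paper we determine how much can be lost in this way. Let
\[
 \Pi(n,r)\triangleq\max\Bigl\{d_1\cdots d_s:\ s\leq r,\
 \sum_{k=1}^s d_k\leq n\Bigr\},
\]
where the $d_k$ are positive integers. Then $\Pi(n,1)=n$ and
$\Pi(n,r)\leq3^{n/3}$, with equality if $3$ divides $n$ and $r\geq n/3$.
For plants with $n$ states and $m$ inputs, each bounded by one, and a
horizon $T$, we prove the following.
\begin{itemize}
\item The function $V$ is H\"older continuous on all of $\cR$ with
exponent $1/\Pi(n,m)$, and so is the set of optimal controls. Neither
controllability nor normality is needed. This is the largest exponent
valid for all plants (Theorems~\ref{thm:holder} and~\ref{thm:sharp}).
\item Among plants with $T|\mathrm{Im}\,\lambda|<\pi$ for all
eigenvalues $\lambda$ of $A$, the largest exponent valid for all of them
is $1/\Pi(n,\lceil m/2\rceil)$. The constant $\pi$ cannot be increased
(Section~\ref{sec:example}).
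\item The function $V$ is strictly convex if and only if $A$ is
nonsingular on the controllable subspace. It is then uniformly convex of
order $\nu+1$ and of no smaller order, where $\nu$ is the largest
dimension of the controllable subspace of a single input
(Theorem~\ref{thm:convex}).
\end{itemize}
Under the assumptions of \cite{IN14}, these results replace continuity
by the exact H\"older exponent $1/n$, and strict convexity by the exact
order $n+1$.

Several ideas are borrowed. The exchange argument in
Lemma~\ref{lem:exchange} adapts the proximity argument of Cook, Gerards,
Schrijver and Tardos \cite{CGST}. The extremal controls in
Lemma~\ref{lem:converse} are the lexicographic ones of Olech \cite{Ole}.
Growth estimates such as Lemma~\ref{lem:growth} are standard for
bang-bang problems \cite{Fel,QV}, and power-type convexity of reachable
sets goes back at least to \cite{Vel}. Exponents that multiply along a
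chain of faces are familiar from error bounds in conic optimization
\cite{Stu,LLP}. What we add is the identification of the factors for a
linear plant, the reduction of their number on short horizons, and
plants that attain the resulting products.

Section~\ref{sec:preliminaries} collects the tools, and
Section~\ref{sec:problem} states the control problem. Continuity is
treated in Section~\ref{sec:continuity} and convexity in
Section~\ref{sec:convexity}. Section~\ref{sec:example} gives an example,
and Section~\ref{sec:conclusion} concludes. Two technical lemmas are
proved in the appendices.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}

Fix $T>0$. The Euclidean norm is $\|\cdot\|$, Lebesgue measure is
$\meas$, and $\chi_E$ is the indicator function of $E$. For
$u=(u_1,\dots,u_m)$ on $[0,T]$ we put
$\|u\|_\infty\triangleq\max_j\|u_j\|_{L^\infty}$ and
\[
 \|u\|_1\triangleq\sum_j\int|u_j|,\qquad
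 \|u\|_0\triangleq\sum_j\meas\{u_j\neq0\}.
\]
Integrals without limits are over $[0,T]$, and relations between
measurable functions hold almost everywhere.\footnote{We use the $L^0$
norm of \cite{IN16}. In \cite{IN14} the closure of $\{u\neq0\}$ is
measured. Under the assumptions made there the optimal controls are step
functions, so the value function is the same.} The letters $c$ and $C$
denote positive constants that may change from line to line.

A function $f$ on a convex set is \emph{$\theta$-H\"older} if
$|f(x)-f(y)|\leq C\|x-y\|^\theta$ for all $x,y$ in the set. It is
\emph{uniformly convex of order $s$} if
\begin{multline*}
 (1-\lambda)f(x)+\lambda f(y)-f\bigl((1-\lambda)x+\lambda y\bigr)\\
 \geq c\lambda(1-\lambda)\|x-y\|^s
\end{multline*}
for all $x,y$ and $\lambda\in[0,1]$. For convex $f$ the left-hand side
is concave in $\lambda$ and vanishes at $0$ and $1$, so it is enough to
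check $\lambda=1/2$. A finite convex function has a subgradient at each
relative interior point of its domain \cite[Theorem~23.4]{Roc}.

We use Lyapunov's convexity theorem in the following form \cite{HL}: if
$h$ is an integrable vector function on a measurable set
$E\subset[0,T]$ and $\vartheta:E\to[0,1]$ is measurable, then
$\int_E\vartheta h=\int_{E'}h$ for some measurable $E'\subset E$.

The next two lemmas are classical; see \cite{Fel,QV} and \cite{Cop},
respectively. We include proofs because we need uniform constants and
the precise threshold.

\begin{lem}
\label{lem:growth}
Let $d\geq1$ and let $f\in C^d[0,T]$ satisfy
\[
 \max_{0\leq k<d}|f^{(k)}(t)|\geq c_0>0,\quad
 \max_{0\leq k\leq d}|f^{(k)}(t)|\leq M
\]
for all $t$. Then $\int|f||z|\geq c\|z\|_1^d$ whenever
$\|z\|_\infty\leq2$, where $c$ depends only on $d,c_0,M,T$.
\end{lem}
\begin{pf}
The case $d=1$ is clear, so let $d\geq2$. Cut $[0,T]$ into at most
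$1+2MT/c_0$ intervals of length at most $c_0/(2M)$. On each of them,
$|f^{(k)}|\geq c_0/2$ for some $k<d$. Let $0<s<\min\{1,c_0/2\}$, and let
$\mu$ be the measure of $\{|f|\leq s\}$ in this interval. If $\mu>0$,
then $k\geq1$, and this set contains $k+1$ points at mutual distances at
least $\mu/(k+1)$. The divided difference of $f$ at these points is a
value of $f^{(k)}/k!$, whence
\[
 \frac{c_0}{2\,k!}\leq(k+1)\,s\Bigl(\frac{k+1}{\mu}\Bigr)^k .
\]
Thus $\meas\{|f|\leq s\}\leq C_1s^{1/(d-1)}$, and this holds for all
$s>0$ after enlarging $C_1$. For $z\neq0$, choose $s$ with
$C_1s^{1/(d-1)}=\|z\|_1/4$. At least half of the mass of $|z|$ lies on
$\{|f|>s\}$, so $\int|f||z|\geq s\|z\|_1/2=c\|z\|_1^d$.
\qed
\end{pf}

An \emph{exponential space} is a finite-dimensional space $\cG$ of
smooth real functions on $\RR$ that is invariant under
$\partial_t=d/dt$. Let $d=\dim\cG$. By the Cayley--Hamilton theorem, the
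elements of $\cG$ solve a linear differential equation of order $d$ with
constant coefficients. Hence they extend to entire functions, and a
nonzero element has no zero of order $d$ or more. Applying
Lemma~\ref{lem:growth} on the compact unit sphere of $\cG$, we obtain
\begin{equation}
 \int|f||z|\geq c\|f\|_\infty\|z\|_1^d
 \quad(f\in\cG,\ \|z\|_\infty\leq2).
 \label{eq:growth}
\end{equation}

\begin{lem}
\label{lem:zeros}
Let $\cG$ be an exponential space of dimension $d$, and let $I$ be a
compact interval whose length satisfies
$|I|\,|\mathrm{Im}\,\lambda|<\pi$ for every eigenvalue $\lambda$ of
$\partial_t$ on $\cG$. Then a nonzero $f\in\cG$ has at most $d-1$ zeros
in $I$, counted with multiplicity.
\end{lem}
\begin{pf}
Let $t_0$ be the midpoint of $I$. For a pair of eigenvalues
$\alpha\pm i\beta$, the function $b=-\beta\tan\beta(t-t_0)$ is smooth on
$I$, and
\[
 (\partial_t-\alpha)^2+\beta^2
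 =(\partial_t-\alpha+b)(\partial_t-\alpha-b).
\]
So $(\partial_t-a_d)\cdots(\partial_t-a_1)f=0$ on $I$, with real smooth
$a_k$. Such an $f$ vanishes identically if it has $d$ zeros. Indeed,
Rolle's theorem for $e^{-\int a_1}f$ shows that $(\partial_t-a_1)f$ has
$d-1$ zeros, so it vanishes by induction on $d$. Then $f$ is a multiple
of $e^{\int a_1}$ and has a zero.
\qed
\end{pf}

\section{Maximum Hands-off Control Problem}
\label{sec:problem}

The plant is
\begin{equation}
 \dot x(t)=Ax(t)+\sum_{j=1}^m b_ju_j(t),\quad x(t)\in\RR^n,
 \label{eq:plant}
\end{equation}
with $B=[b_1,\dots,b_m]$. We assume $b_j\neq0$ for all $j$, which loses
nothing because an input with $b_j=0$ is never used. Put
\[
 g_j(t)\triangleq e^{-At}b_j,\qquad
 L_Su\triangleq\sum_{j\in S}\int g_ju_j
\]
for $S\subset[m]\triangleq\{1,\dots,m\}$, and $L\triangleq L_{[m]}$.
Let $\cC\triangleq\{u:\|u\|_\infty\leq1\}$. The \emph{reachable set} is
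$\cR\triangleq L\cC$, a compact convex set that is symmetric about the
origin. The \emph{admissible controls} for $\xi\in\cR$ form the set
\[
 \cU(\xi)\triangleq\{u\in\cC:Lu=\xi\}.
\]
They steer $x(0)=-\xi$ to $x(T)=0$. The minus sign is only a
convenience, since $u\mapsto-u$ preserves the cost.

\begin{prob}[Maximum hands-off control]
\label{prob:L0}
Given $\xi\in\cR$, minimize $\|u\|_0$ over $u\in\cU(\xi)$.
\end{prob}

We write $\cU^*(\xi)$ for the set of solutions, and
\[
 V(\xi)\triangleq\inf_{u\in\cU(\xi)}\|u\|_0,\qquad
 V_1(\xi)\triangleq\inf_{u\in\cU(\xi)}\|u\|_1 .
\]

Our estimates involve the following data of the plant. Let $\omega$ be
the largest imaginary part of an eigenvalue of $A$. Put
\[
 W_j\triangleq\operatorname{span}\{A^kb_j:k\geq0\},\qquad
 W_S\triangleq\sum_{j\in S}W_j,
\]
with $W_\emptyset=\{0\}$. Thus $W\triangleq W_{[m]}$ is the controllable
subspace. Let $\nu\triangleq\max_j\dim W_j$. A \emph{chain} in $S$ is a
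sequence $j_1,\dots,j_s\in S$ whose increments
\[
 d_k=\dim W_{\{j_1,\dots,j_k\}}-\dim W_{\{j_1,\dots,j_{k-1}\}}
\]
are all positive. Let $\kappa_r(S)$ be the largest value of
$d_1\cdots d_s$ over the chains in $S$ of length $s\leq r$, and let
$\kappa_r\triangleq\kappa_r([m])$. Then
\begin{equation}
 \nu=\kappa_1\leq\kappa_2\leq\cdots\leq\kappa_m,\qquad
 \kappa_r\leq\Pi(n,r).
 \label{eq:kappa}
\end{equation}

For an $A$-invariant subspace $Y$, define
\[
 \cF_j(Y)\triangleq\{q^\top g_j:q\perp Y\}.
\]
Since $(q^\top g_j)'=-(A^\top q)^\top g_j$, this is an exponential
space, and the eigenvalues of $\partial_t$ on it are eigenvalues of
$-A$. The function $q^\top g_j$ vanishes identically if and only if
$q\perp W_j$. Therefore
\begin{equation}
 \dim\cF_j(Y)=\dim(Y+W_j)-\dim Y.
 \label{eq:dimF}
\end{equation}

\section{Continuity of Value Function}
\label{sec:continuity}

We begin with the relation between the $L^0$ and $L^1$ problems, which
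for one input is in \cite{IN16}.

\begin{lem}
\label{lem:round}
For each $\bar v\in\cC$ there is $v\in\cC$ with $Lv=L\bar v$,
$\|v\|_1=\|\bar v\|_1$ and
$v_j(t)\in\{\lfloor\bar v_j(t)\rfloor,\lceil\bar v_j(t)\rceil\}$.
Consequently $V=V_1$, the function $V$ is convex, and $\cU^*(\xi)$ is
the nonempty set of $L^1$-optimal controls with all components in
$\{-1,0,1\}$.
\end{lem}
\begin{pf}
Apply Lyapunov's theorem on $E=\{0<|\bar v_j|<1\}$ with
$\vartheta=|\bar v_j|$ and $h=(\sgn(\bar v_j)g_j,1)$. Put
$v_j=\sgn(\bar v_j)\chi_{E'}$ on $E$ and $v_j=\bar v_j$ elsewhere. This
proves the first claim. The set $\cU(\xi)$ is weak$^*$ compact in
$L^\infty$ and $\|\cdot\|_1$ is weak$^*$ lower semi-continuous, so an
$L^1$-optimal control exists. By the first claim we may take it
integer-valued. On $\cC$ we have $\|u\|_1\leq\|u\|_0$, with equality
exactly for integer-valued $u$. This gives $V=V_1$ and the description
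of $\cU^*(\xi)$. Finally, $V_1$ is convex because $\cC$ and
$\|\cdot\|_1$ are convex and $L$ is linear.
\qed
\end{pf}

The modulus of continuity of $V$ is governed by the following class of
perturbations.

\begin{defn}
A bounded measurable $w:[0,T]\to\RR^m$ is \emph{aligned} if for every
nonempty $S\subset[m]$ there is $q\in\RR^n$, not orthogonal to $W_S$,
such that
\begin{equation}
 w_j(t)\,q^\top g_j(t)\geq0\quad\text{for all }j\in S.
 \label{eq:aligned}
\end{equation}
\end{defn}
After projection and scaling, $q$ may be taken to be a unit vector of
$W_S$.

\begin{lem}
\label{lem:exchange}
For all $\xi,\eta\in\cR$ and $u\in\cU^*(\xi)$ there is
$v\in\cU^*(\eta)$ such that $v-u$ is aligned.
\end{lem}
\begin{pf}
The $L^1$-optimal controls for $\eta$ form a nonempty weak$^*$ compact
set. Let $\bar v$ be a point of this set nearest to $u$ in $L^1$, and
put $w=\bar v-u$.

We claim that if $z_j=\vartheta_jw_j$ with $0\leq\vartheta_j(t)\leq1$,
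and $Lz=0$, then $z=0$. Indeed, $u+z\in\cU(\xi)$ and
$\bar v-z\in\cU(\eta)$, and convexity of the absolute value gives
\[
 \|u+z\|_1+\|\bar v-z\|_1\leq\|u\|_1+\|\bar v\|_1 .
\]
As $u$ is $L^1$-optimal, so is $\bar v-z$. Its distance from $u$ is
$\|w\|_1-\|z\|_1$, which proves the claim.

Fix a nonempty $S$ and consider the convex cone
\[
 K=\Bigl\{\sum_{j\in S}\int\vartheta_jw_jg_j:\
 0\leq\vartheta_j\in L^\infty\Bigr\}\subset W_S .
\]
Suppose that $K=W_S$. Then $-L_Sw=\sum_{j\in S}\int\vartheta_jw_jg_j$
for some bounded $\vartheta_j\geq0$. Apply the claim to
$z_j=\varepsilon(1+\vartheta_j)w_j$ for $j\in S$ and $z_j=0$ otherwise,
with $\varepsilon>0$ small. It gives $w_j=0$ for $j\in S$, so
$K=\{0\}\neq W_S$, a contradiction. Hence $K\neq W_S$, and there is a
nonzero $q\in W_S$ with $q^\top x\geq0$ on $K$. This is
\eqref{eq:aligned}, so $w$ is aligned.

Now round $\bar v$ to $v$ as in Lemma~\ref{lem:round}. Then
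$v\in\cU^*(\eta)$. Since $u_j(t)$ is an integer, $v_j(t)-u_j(t)$ is
either zero or has the sign of $w_j(t)$. Thus $v-u$ is aligned.
\qed
\end{pf}

Conversely, every aligned perturbation produces a change in the value.

\begin{lem}
\label{lem:converse}
If $w\in\cC$ is aligned, there are $\xi,\eta\in\cR$ with $\eta-\xi=Lw$
and $V(\eta)-V(\xi)\geq\|w\|_1$.
\end{lem}
\begin{pf}
Put $S_1=[m]$. While $S_k\neq\emptyset$, take a vector $q_k$ for $S_k$
as in \eqref{eq:aligned} and put
$S_{k+1}=\{j\in S_k:q_k\perp W_j\}$, a proper subset of $S_k$. For
$j\in S_k\setminus S_{k+1}$, the function $q_k^\top g_j$ has finitely
many zeros in $[0,T]$; let $v_j$ be its sign. Put $\eta=Lv$.

Let $v'\in\cU(\eta)$, and suppose that $v'_j=v_j$ for $j\notin S_k$.
Then
\[
 0=q_k^\top L(v-v')=\sum_{j\in S_k\setminus S_{k+1}}
 \int|q_k^\top g_j|(1-v_jv'_j),
\]
so $v_j'=v_j$ for $j\notin S_{k+1}$. By induction $\cU(\eta)=\{v\}$, and
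$V(\eta)=mT$. By \eqref{eq:aligned} we have $w_j=|w_j|v_j$. Hence
$u=v-w$ lies in $\cC$, and $\xi=Lu$ satisfies
$V(\xi)\leq\|u\|_1=mT-\|w\|_1$.
\qed
\end{pf}

The main estimate says that an aligned perturbation cannot have too
small an effect on the state.

\begin{lem}
\label{lem:main}
Let $r=m$, or let $\omega T<\pi$ and $r=\lceil m/2\rceil$. There is
$C=C(A,B,T)$ such that every aligned $w$ with $\|w\|_\infty\leq2$
satisfies $\|w\|_1\leq C\|Lw\|^{1/\kappa_r}$.
\end{lem}
\begin{pf}
The proof is given in Appendix~\ref{app:main}.
\qed
\end{pf}

Let $H(\xi,\eta)$ be the Hausdorff distance in $L^1$ between
$\cU^*(\xi)$ and $\cU^*(\eta)$.

\begin{thm}
\label{thm:holder}
For every plant \eqref{eq:plant} and every $T>0$ there is $C$ such that,
for all $\xi,\eta\in\cR$,
\[
 |V(\xi)-V(\eta)|\leq H(\xi,\eta)\leq C\|\xi-\eta\|^{1/\kappa_m}.
\]
If $\omega T<\pi$, then $\kappa_m$ may be replaced by
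$\kappa_{\lceil m/2\rceil}$. In particular, $V$ is always
$1/\Pi(n,m)$-H\"older, and it is $1/\Pi(n,\lceil m/2\rceil)$-H\"older if
$\omega T<\pi$.
\end{thm}
\begin{pf}
The first inequality holds because $V(\xi)=\|u\|_1$ for
$u\in\cU^*(\xi)$. Given such a $u$, take $v$ from
Lemma~\ref{lem:exchange} and apply Lemma~\ref{lem:main} to $w=v-u$, for
which $Lw=\eta-\xi$. Exchanging $\xi$ and $\eta$ gives the bound on $H$.
The last assertion follows from \eqref{eq:kappa}, as $\cR$ is bounded.
\qed
\end{pf}

To show sharpness we use short pulses of alternating sign.

\begin{lem}
\label{lem:pulse}
Let $(F,b)$ be a controllable single-input pair of dimension $d$, let
$h(t)=e^{-Ft}b$, and let $0<\tau\leq T$. For every sufficiently small
$y\in\RR^d\setminus\{0\}$ there are $p\neq0$ and a step function $z$,
vanishing outside $[0,\tau]$, such that
\begin{gather*}
 \|z\|_\infty\leq1,\qquad z\,p^\top h\geq0,\qquad\int hz=y,\\
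 c\|y\|^{1/d}\leq\|z\|_1\leq C\|y\|^{1/d},
\end{gather*}
with $c$ and $C$ independent of $y$.
\end{lem}
\begin{pf}
The proof is given in Appendix~\ref{app:pulse}.
\qed
\end{pf}

\begin{thm}
\label{thm:sharp}
Let $n,m\geq1$.
\begin{enumerate}
\item[(i)] For every plant and every $T>0$, the function $V$ is not
$\theta$-H\"older for any $\theta>1/\nu$.
\item[(ii)] For every $T>0$ there is a controllable plant with $n$
states, $m$ inputs and a Hurwitz matrix $A$ for which $V$ is not
$\theta$-H\"older for any $\theta>1/\Pi(n,m)$.
\item[(iii)] There is a controllable plant with $m$ inputs and
$A=-\diag(1,\dots,n)$ for which, whatever $T>0$ is, $V$ is not
$\theta$-H\"older for any $\theta>1/\Pi(n,\lceil m/2\rceil)$.
\end{enumerate}
\end{thm}
\begin{pf}
By Lemma~\ref{lem:converse}, exponents above $1/N$ are excluded if for
every small $\delta>0$ there is an aligned $w\in\cC$ with
\begin{equation}
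 \|Lw\|=\delta,\qquad\|w\|_1\geq c\,\delta^{1/N}.
 \label{eq:goal}
\end{equation}

For (i), choose $j$ with $\dim W_j=\nu$ and apply Lemma~\ref{lem:pulse}
to $(A|_{W_j},b_j)$ with $\|y\|=\delta$. Put $w_j=z$ and $w_i=0$ for
$i\neq j$. Then \eqref{eq:aligned} holds with $q=p$ if $j\in S$, and
with any $q$ otherwise. This gives \eqref{eq:goal} with $N=\nu$.

For (ii) and (iii), write $N=\Pi(n,m)$ or $N=\Pi(n,\lceil m/2\rceil)$,
respectively, as a maximizing product $d_1\cdots d_r$. By maximality,
$\sum d_k=n$, and all $d_k\geq2$ if $r\geq2$. Split $\RR^n$ into
consecutive coordinate blocks $X_1,\dots,X_r$ of these dimensions. Let
$\mathbf 1_k\in X_k$ have all its $d_k$ entries equal to one, and let
$e_k$ be the first coordinate vector of $X_k$. In both constructions
$A=\diag(F_1,\dots,F_r)$ and each $(F_k,\mathbf 1_k)$ is controllable.
Put $h_k(t)=e^{-At}\mathbf 1_k\in X_k$.

Each input will have a \emph{level} $k\in\{1,\dots,r\}$. There is one
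input of level $1$, with column $\mathbf 1_1$. An input of level
$k\geq2$ has a column in $\mathbf 1_k+X_{k-1}$. By induction, the inputs
of levels at most $k$ have the controllable subspace
$X_1+\dots+X_k$, so the plant is controllable. If fewer than $m$ inputs
are used, we append arbitrary nonzero columns and set $w_j=0$ for them.

Suppose that for $k\geq2$ and each small nonzero $y\in X_k$ we can
choose the components $w_j$ of level $k$, bounded by one, and a nonzero
$p_k\in X_k$, so that
\begin{itemize}
\item[(a)] $w_j\,p_k^\top h_k\geq0$ for each $j$ of level $k$;
\item[(b)] these components contribute $y-y'$ to $Lw$, where
$y'\in X_{k-1}$ and
$c\|y\|^{1/d_k}\leq\|y'\|\leq C\|y\|^{1/d_k}$.
\end{itemize}
Start with $y_r\in X_r$ of norm $\delta$, and for $k=r,\dots,2$ let
$y_{k-1}$ be the vector $y'$ obtained from $y=y_k$. All these vectors
are nonzero and tend to zero with $\delta$. At level $1$, use the pulse
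$z$ and the vector $p_1$ that Lemma~\ref{lem:pulse} gives for $y_1$. The
contributions telescope to $Lw=y_r$, while
\[
 \|w\|_1\geq\|z\|_1\geq c\|y_1\|^{1/d_1}
 \geq c\,\delta^{1/(d_1\cdots d_r)}.
\]
To see that $w$ is aligned, let $k$ be the highest level occurring in
$S$ and take $q=p_k$. Then $q^\top g_j=p_k^\top h_k\not\equiv0$ at level
$k$, and $q^\top g_j\equiv0$ at lower levels. If $S$ contains only
appended inputs, \eqref{eq:aligned} is trivial. So \eqref{eq:goal}
holds, and it remains to arrange (a) and (b). Below, $z$ and $p_k$ come
from Lemma~\ref{lem:pulse} for $(F_k,\mathbf 1_k)$ and $y$, and
$z^\pm=\max\{\pm z,0\}$.

For (iii), take $A=-\diag(1,\dots,n)$ and two inputs at each level
$k\geq2$, with columns $\mathbf 1_k+e_{k-1}$ and $\mathbf 1_k-e_{k-1}$.
This uses $2r-1\leq m$ inputs. Take $\tau=T$, and give the two inputs
the values $z^+$ and $-z^-$. Then (a) holds, and their contribution is
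\[
 \int h_kz+\int e^{-At}e_{k-1}|z|
 =y+\Bigl(\int e^{at}|z|\Bigr)e_{k-1},
\]
where $a>0$ is defined by $Ae_{k-1}=-ae_{k-1}$. This gives (b).

For (ii), put $\tau_k=2^{-k}T$, $\sigma_k=2\pi/\tau_k$,
$J=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$, and
\[
 F_k=-I+\sigma_k\diag\bigl(J,2J,\dots,\lfloor d_k/2\rfloor J,\,0\bigr),
\]
where the last scalar block is present only for odd $d_k$. The matrix
$F_k$ is Hurwitz with distinct eigenvalues, and $\mathbf 1_k$ has a
nonzero component in each of its diagonal blocks. Hence
$(F_k,\mathbf 1_k)$ is controllable. For $k\geq2$ we have
$\sigma_{k-1}=\pi/\tau_k$, so
\begin{gather}
 h_k(t+\tau_k)=e^{\tau_k}h_k(t),\label{eq:period}\\
 e_{k-1}^\top e^{-At}e_{k-1}=e^t\cos(\pi t/\tau_k).\label{eq:anti}
\end{gather}
Use one input at level $k$, with column $\mathbf 1_k+e_{k-1}$; there are
$r\leq m$ inputs in all. Take $\tau=\tau_k/4$ and
\[
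 w_k(t)=z^+(t)-e^{-\tau_k}z^-(t-\tau_k).
\]
The two terms have disjoint supports in $[0,T]$, so $|w_k|\leq1$. By
\eqref{eq:period}, condition (a) holds and $\int h_kw_k=y$. The rest of
the contribution is $-y'=\int e^{-At}e_{k-1}w_k\in X_{k-1}$, of norm at
most $C\|z\|_1$. By \eqref{eq:anti},
\[
 -e_{k-1}^\top y'=\int_0^{\tau_k/4}e^t\cos\frac{\pi t}{\tau_k}\,
 |z(t)|\,dt\geq\frac{\|z\|_1}{\sqrt2}.
\]
This gives (b) and completes the proof.
\qed
\end{pf}

For several classes of plants, the two theorems give the exponent of
each individual plant.

\begin{cor}
\label{cor:exact}
The largest H\"older exponent of $V=V_1$ on $\cR$ is $1/\nu$ in each of
the following cases: $m=1$; every pair $(A,b_j)$ is controllable; $m=2$
and $\omega T<\pi$.
\end{cor}
\begin{pf}
In the first two cases every chain has length one, so $\kappa_m=\nu$. In
the third, $\kappa_{\lceil m/2\rceil}=\kappa_1=\nu$. Apply
Theorems~\ref{thm:holder} and~\ref{thm:sharp}(i).
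\qed
\end{pf}

The second case is generic, so exponents below $1/n$ occur only when
some input acts on a proper part of the state space, as in a cascade of
subsystems.

\section{Convexity of Value Function}
\label{sec:convexity}

In contrast with the H\"older exponent, the order of convexity does not
deteriorate along chains of inputs, and it can be determined for every
plant.

\begin{thm}
\label{thm:convex}
Consider any plant \eqref{eq:plant} and any $T>0$. If $A|_W$ is
singular, then $V$ is not strictly convex on $\cR$. If $A|_W$ is
nonsingular, then $V$ is uniformly convex on $\cR$ of order $\nu+1$, and
of no smaller order.
\end{thm}
\begin{pf}
Write $\cF_j=\cF_j(\{0\})$. We have $p^\top g_j\equiv1$ if and only if
$p^\top b_j=1$ and $p\perp AW_j$. Since $W_j=\RR b_j+AW_j$, such a $p$
exists if and only if $AW_j\neq W_j$. Also, $A|_W$ is nonsingular if and
only if $AW_j=W_j$ for all $j$. Hence
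\begin{equation}
 A|_W\text{ is nonsingular}\iff1\notin\cF_j\text{ for all }j.
 \label{eq:nonsing}
\end{equation}

For $p\in\RR^n$, put $f_j=p^\top g_j$ and
$\Phi_p(u)=\|u\|_1-p^\top Lu$. Define $u^p_j=\sgn f_j$ where $|f_j|>1$,
and $u^p_j=0$ elsewhere. Checking the cases $|f_j|\leq1$ and
$\pm f_j>1$ pointwise, we find that for $u\in\cC$
\begin{equation}
 \Phi_p(u)-\Phi_p(u^p)\geq\sum_j\int\bigl||f_j|-1\bigr|\,|u_j-u_j^p|.
 \label{eq:Phi}
\end{equation}
By Lemma~\ref{lem:round}, it follows that
\begin{equation}
 \Phi_p(u^p)=\min_{\cC}\Phi_p=\min_{x\in\cR}\bigl(V(x)-p^\top x\bigr).
 \label{eq:dual}
\end{equation}
For $\xi,\eta\in\cR$, write $\zeta=(\xi+\eta)/2$ and
\[
 \Gamma(\xi,\eta)=V(\xi)+V(\eta)-2V(\zeta).
\]

First, let $A|_W$ be nonsingular. The functions $f_j\pm1$ belong to the
exponential space $\cF_j+\RR$, of dimension at most $\nu+1$. By
\eqref{eq:nonsing}, their supremum norms are at least the distance from
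$1$ to $\cF_j$, which is positive and independent of $p$. Apply
\eqref{eq:growth} to $f_j-1$ with $z=(u_j-u_j^p)\chi_{\{f_j\geq0\}}$,
and to $f_j+1$ with $z=(u_j-u_j^p)\chi_{\{f_j<0\}}$. Since
$\|z\|_1\leq2T$, we may use the power $\nu+1$ in each case. Summing in
\eqref{eq:Phi} gives
\begin{equation}
 \Phi_p(u)-\Phi_p(u^p)\geq c\|u-u^p\|_1^{\nu+1},
 \label{eq:Phi2}
\end{equation}
with $c$ independent of $p$ and $u\in\cC$.

Suppose that $\zeta$ is a relative interior point of $\cR$, and let $p$
be a subgradient of $V$ at $\zeta$. By \eqref{eq:dual},
$V(\zeta)-p^\top\zeta=\Phi_p(u^p)$. For $u\in\cU^*(\xi)$ and
$v\in\cU^*(\eta)$, inequality \eqref{eq:Phi2} yields
\[
\begin{split}
 \Gamma(\xi,\eta)&=\Phi_p(u)+\Phi_p(v)-2\Phi_p(u^p)\\
 &\geq c\|u-v\|_1^{\nu+1}\geq c\|\xi-\eta\|^{\nu+1}.
\end{split}
\]
For arbitrary $\xi,\eta\in\cR$, apply this to $s\xi$ and $s\eta$ with
$0<s<1$. Their midpoint is a relative interior point, because the origin
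is one. Let $s\to1$ and use Theorem~\ref{thm:holder}. Thus $V$ is
uniformly convex of order $\nu+1$.

Next, for any plant, take $j$ and $p$ with $f_j(0)=1$. Let
$\varepsilon>0$ be so small that $f_j>0$ on $[0,\varepsilon]$. Let $u$
and $v$ agree with $u^p$, except that $u_j=0$ and $v_j=1$ on
$[0,\varepsilon]$. On this interval $u^p_j\in\{0,1\}$, so $\Phi_p(u)$
and $\Phi_p(v)$ exceed $\Phi_p(u^p)$ by at most
$\int_0^\varepsilon|f_j-1|$. For $\xi=Lu$ and $\eta=Lv$, it follows from
\eqref{eq:dual} that
\begin{equation}
 \Gamma(\xi,\eta)\leq2\int_0^\varepsilon|f_j-1|,\quad
 \eta-\xi=\varepsilon b_j+O(\varepsilon^2).
 \label{eq:flat}
\end{equation}
If $A|_W$ is singular, \eqref{eq:nonsing} allows us to choose
$f_j\equiv1$. Then $\Gamma(\xi,\eta)=0$ with $\xi\neq\eta$, and $V$ is
not strictly convex. In any case we can choose $j$ with $\dim W_j=\nu$.
The vectors $b_j,\dots,A^{\nu-1}b_j$ are then independent, so there is
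$p$ with $f_j(t)=1+O(t^\nu)$. Now \eqref{eq:flat} gives
$\Gamma(\xi,\eta)\leq C\|\xi-\eta\|^{\nu+1}$ as $\varepsilon\to0$, which
excludes every order below $\nu+1$.
\qed
\end{pf}

\section{Example}
\label{sec:example}

Consider a double integrator and an oscillator, coupled through the
second input:
\[
\begin{aligned}
 \dot x_1&=x_2+u_2,&\dot x_2&=u_1,\\
 \dot x_3&=x_4,&\dot x_4&=-x_3+u_2.
\end{aligned}
\]
Here $\omega=1$ and
\[
 g_1=(-t,1,0,0)^\top,\quad g_2=(1,0,-\sin t,\cos t)^\top.
\]
We have $\dim W_1=2$, $\dim W_2=3$ and $W=\RR^4$. The chain $1,2$ has
increments $2,2$, and the chain $2,1$ has increments $3,1$. So $\nu=3$
and $\kappa_2=4$. By Corollary~\ref{cor:exact}, the largest H\"older
exponent is $1/3$ for $T<\pi$.

Now let $T\geq\pi$. For small $\varepsilon>0$, put
$s=\sqrt{2\varepsilon}$ and
\[
 w_1=-\chi_{[0,s]}+\chi_{(s,2s]},\quad
 w_2=\chi_{[0,\varepsilon]}+\chi_{[\pi-\varepsilon,\pi]}.
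\]
This $w$ is aligned: take $q=(0,0,-1,0)^\top$ if $2\in S$, and
$q=(-1,-s,0,0)^\top$ if $S=\{1\}$. Direct integration gives
\[
\begin{split}
 L_{\{1\}}w&=(-2\varepsilon,0,0,0)^\top,\\
 L_{\{2\}}w&=(2\varepsilon,0,2\cos\varepsilon-2,0)^\top .
\end{split}
\]
Thus $\|Lw\|\leq\varepsilon^2$, whereas
$\|w\|_1\geq2\sqrt{2\varepsilon}$. By Lemma~\ref{lem:converse} and
Theorem~\ref{thm:holder}, the largest exponent is $1/4$.

The exponent therefore drops from $1/3$ to $1/4$ exactly at $T=\pi$. In
particular, the condition $\omega T<\pi$ cannot be relaxed to
$\omega T\leq\pi$ in the bound with $\kappa_{\lceil m/2\rceil}$. The
same holds for the bound with $\Pi(n,\lceil m/2\rceil)$. To see this,
add a fifth state so that $u_1$ drives a triple integrator, with $u_2$
still entering the equation for $x_1$. Replace $w_1$ by the pulse of
Lemma~\ref{lem:pulse} that cancels the displacement $2\varepsilon$ of
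$x_1$. Then $\|Lw\|\leq\varepsilon^2$ and
$\|w\|_1\geq c\,\varepsilon^{1/3}$, so at $T=\pi$ the exponent is at
most $1/6<1/\Pi(5,1)$.

Since $A$ is singular, Theorem~\ref{thm:convex} shows that the value
function of this example is not strictly convex for any $T$.

\section{Conclusion}
\label{sec:conclusion}

For linear time-invariant plants with $n$ states and $m$ bounded inputs,
the worst H\"older exponent of the hands-off value function on the
closed reachable set is $1/\Pi(n,m)$, and it is
$1/\Pi(n,\lceil m/2\rceil)$ under the condition $\omega T<\pi$. Near the
boundary of the reachable set, a plant with several inputs can thus be
far more sensitive to its initial state than any single-input plant of
the same dimension. We have also characterized strict convexity and
found its exact order. The exact H\"older exponent of an individual
plant is not determined in general. It lies between $1/\kappa_m$ and
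$1/\nu$, and the example shows that it can depend on the horizon.

\begin{thebibliography}{99}

\bibitem{AK}
A.~Agrachev and B.~Kazandjian.
Optimal control for linear systems with $L^1$-norm cost.
arXiv:2404.07913, 2024.

\bibitem{Survey}
L.~Ballotta et al.
Sparsity in control problems: Recent trends and open challenges.
arXiv:2610.09787, 2026.

\bibitem{CGST}
W.~Cook, A.~M.~H.~Gerards, A.~Schrijver, and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Math. Programming}, 34:251--264, 1986.

\bibitem{Cop}
W.~A.~Coppel.
\emph{Disconjugacy}. Lecture Notes in Mathematics 220. Springer, 1971.

\bibitem{DV}
A.~Dom\'inguez Corella and V.~M.~Veliov.
H\"older regularity in bang-bang type affine optimal control problems.
arXiv:2511.14459.

\bibitem{Fel}
U.~Felgenhauer.
On stability of bang-bang type controls.
\emph{SIAM J. Control Optim.}, 41:1843--1867, 2003.

\bibitem{HL}
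H.~Hermes and J.~P.~LaSalle.
\emph{Functional Analysis and Time Optimal Control}.
Academic Press, 1969.

\bibitem{IN14}
T.~Ikeda and M.~Nagahara.
Value function in maximum hands-off control.
arXiv:1412.7840, 2014. Journal version in \emph{Automatica},
64:190--195, 2016.

\bibitem{IN16}
T.~Ikeda and M.~Nagahara.
Maximum hands-off control without normality assumption.
arXiv:1511.05757, 2015.

\bibitem{INO}
T.~Ikeda, M.~Nagahara, and S.~Ono.
Discrete-valued control by sum-of-absolute-values optimization.
arXiv:1509.07968, 2015.

\bibitem{LLP}
S.~B.~Lindstrom, B.~F.~Louren\c{c}o, and T.~K.~Pong.
Optimal error bounds in the absence of constraint qualifications with
applications to the $p$-cones and beyond.
arXiv:2109.11729, 2021.

\bibitem{NQN}
M.~Nagahara, D.~E.~Quevedo, and D.~Ne\v{s}i\'c.
Maximum hands-off control: A paradigm of control effort minimization.
\emph{IEEE Trans. Automat. Control}, 61:735--747, 2016.

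\bibitem{Ole}
C.~Olech.
Extremal solutions of a control system.
\emph{J. Differential Equations}, 2:74--101, 1966.

\bibitem{Pra}
D.~Prandi.
H\"older equivalence of the value function for control-affine systems.
\emph{ESAIM Control Optim. Calc. Var.}, 20:1224--1248, 2014.

\bibitem{QV}
M.~Quincampoix and V.~M.~Veliov.
Metric regularity and stability of optimal control problems for linear
systems.
\emph{SIAM J. Control Optim.}, 51:4118--4137, 2013.

\bibitem{Roc}
R.~T.~Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Stu}
J.~F.~Sturm.
Error bounds for linear matrix inequalities.
\emph{SIAM J. Optim.}, 10:1228--1248, 2000.

\bibitem{Vel}
V.~M.~Veliov.
On the convexity of integrals of multivalued mappings: Applications in
control theory.
\emph{J. Optim. Theory Appl.}, 54:541--563, 1987.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:main}}
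\label{app:main}

\subsection{An interpolation lemma}

The following lemma is needed only for the case $\omega T<\pi$.

\begin{lem}
\label{lem:interp}
Let $\omega T<\pi$, let $Y$ be an $A$-invariant subspace, and let
$q_0\perp Y$ satisfy $q_0^\top g_j\not\equiv0$. Let $\phi$ be a
coordinate function of $g_j$. There are a neighborhood of $q_0$ in
$\RR^n$ and a constant $C$ such that, for each $q$ in this neighborhood,
some $a\perp Y$ with $\|a\|\leq C$ satisfies
\[
 |\phi-a^\top g_j|\leq C|q^\top g_j|\quad\text{on }[0,T].
\]
\end{lem}
\begin{pf}
Put $\cG=\cF_j(Y)$, $d=\dim\cG$ and $f_q=q^\top g_j$. By
Lemma~\ref{lem:zeros}, $f_{q_0}$ has $k\leq d-1$ zeros in $[0,T]$,
counted with multiplicity. If $k=0$, take $a=0$. Otherwise choose an
open rectangle $\Omega\subset\mathbb C$ that contains $[0,T]$ and whose
closure contains no further zero of $f_{q_0}$. For $q$ near $q_0$ we
have $|f_q|\geq c$ on $\partial\Omega$, and $f_q$ has exactly $k$ zeros
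in $\Omega$ by Rouch\'e's theorem. For an entire function $\psi$, define
\[
 \Lambda_q\psi=\Bigl(\oint_{\partial\Omega}
 \frac{s^l\psi(s)}{f_q(s)}\,ds\Bigr)_{l=0}^{k-1}\in\mathbb C^k .
\]
The sum of the principal parts of $\psi/f_q$ in $\Omega$ has the form
$P/Q$ with $\deg P<\deg Q=k$. Up to the factor $2\pi i$, the entries of
$\Lambda_q\psi$ are its first $k$ Laurent coefficients at infinity, and
they all vanish only if $P=0$. Hence $\Lambda_q\psi=0$ if and only if
$\psi/f_q$ is holomorphic in $\Omega$.

By Lemma~\ref{lem:zeros}, Hermite interpolation at any $d$ nodes of
$[0,T]$ is uniquely solvable in $\cG$, and so in its complexification
$\cG_{\mathbb C}$. Completing the $k$ zeros of $f_{q_0}$ to $d$ nodes,
we see that the kernel of $\Lambda_{q_0}$ in $\cG_{\mathbb C}$ has
dimension $d-k$. So $\Lambda_{q_0}$ maps $\cG_{\mathbb C}$ onto
$\mathbb C^k$. As $\Lambda_q$ depends continuously on $q$, it has a
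uniformly bounded right inverse for $q$ near $q_0$.

We thus obtain $\psi\in\cG_{\mathbb C}$, bounded uniformly in $q$, with
$\Lambda_q(\phi-\psi)=0$. The function $(\phi-\psi)/f_q$ is holomorphic
in $\Omega$ and uniformly bounded on $\partial\Omega$. By the maximum
principle, $|\phi-\psi|\leq C|f_q|$ on $[0,T]$. The real part of $\psi$
on the real line satisfies the same inequality. It is a bounded element
of $\cG$, so it equals $a^\top g_j$ with $a\perp Y$ bounded.
\qed
\end{pf}

\subsection{Induction on the set of inputs}

Put $\rho(s)=s$ in the general case, and $\rho(s)=\lceil s/2\rceil$ in
the case $\omega T<\pi$. For nonempty $S\subset[m]$, let
$N(S)=\kappa_{\rho(|S|)}(S)$. We prove by induction on $|S|$ that
\begin{equation}
 \sum_{j\in S}\|w_j\|_1\leq C\|L_Sw\|^{1/N(S)}
 \label{eq:induction}
\end{equation}
for every aligned $w$ with $\|w\|_\infty\leq2$. The lemma is the case
$S=[m]$. Write $\delta=\|L_Sw\|$. Since $\delta$ is bounded
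independently of $w$, we have $\delta^\alpha\leq C\delta^\beta$ whenever
$\alpha\geq\beta>0$.

Let $q$ be a unit vector of $W_S$ satisfying \eqref{eq:aligned}. Then
\begin{equation}
 \sum_{j\in S}\int|q^\top g_j||w_j|=q^\top L_Sw\leq\delta .
 \label{eq:basic}
\end{equation}
The unit sphere of $W_S$ is compact. It therefore suffices to show that
each of its points $q_0$ has a neighborhood such that
\eqref{eq:induction} holds, with one constant, for all $w$ whose vector
$q$ lies in that neighborhood. Fix $q_0$, and put
\[
 S'=\{j\in S:q_0\perp W_j\},\quad G=S\setminus S',\quad Y=W_{S'}.
\]
The set $G$ is nonempty because $q_0\in W_S$.

\emph{Step 1: the inputs in $G$.}
For $j\in G$, the function $q_0^\top g_j$ is a nonzero element of
$\cF_j(Y)$. Let $\ell_j\geq1$ be the dimension of this space, and let
$\ell=\max_{j\in G}\ell_j$. The derivatives of $q_0^\top g_j$ of orders
$0,\dots,\ell_j-1$ have no common zero. Hence the functions $q^\top g_j$
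with $q$ near $q_0$ satisfy the hypotheses of Lemma~\ref{lem:growth}
with $d=\ell_j$ and uniform constants. From \eqref{eq:basic},
\begin{equation}
 \sum_{j\in G}\|w_j\|_1\leq C\delta^{1/\ell}.
 \label{eq:step1}
\end{equation}
By \eqref{eq:dimF}, $\ell\leq\max_{j\in S}\dim W_j\leq N(S)$, so the
right-hand side is at most $C\delta^{1/N(S)}$. This finishes the proof
if $S'=\emptyset$, and in particular if $|S|=1$. From now on let
$S'\neq\emptyset$.

\emph{Step 2: the inputs in $S'$, when $\rho(|S'|)<\rho(|S|)$.}
Since $L_{S'}w=L_Sw-L_Gw$, inequality \eqref{eq:step1} gives
$\|L_{S'}w\|\leq C\delta^{1/\ell}$. By the induction hypothesis,
\[
 \sum_{j\in S'}\|w_j\|_1\leq C\delta^{1/(\ell N(S'))}.
\]
Take a chain in $S'$ of length at most $\rho(|S'|)$ with product
$N(S')$, and let $X\subset Y$ be the sum of its subspaces. Append an
index $j\in G$ with $\ell_j=\ell$. By \eqref{eq:dimF}, its increment is
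\[
 \dim W_j-\dim(W_j\cap X)\geq\dim W_j-\dim(W_j\cap Y)=\ell .
\]
The new chain lies in $S$ and has length at most $\rho(|S|)$. Hence
$\ell N(S')\leq N(S)$, and \eqref{eq:induction} follows.

\emph{Step 3: the inputs in $S'$, when $\rho(|S'|)=\rho(|S|)$.}
This occurs only in the case $\omega T<\pi$, and only if $G$ consists of
a single index $j$. Let $\phi$ be a coordinate of $g_j$, and take $a$
from Lemma~\ref{lem:interp}, shrinking the neighborhood of $q_0$ if
necessary. As $a\perp Y$ and $L_{S'}w\in Y$, we have
$a^\top L_Gw=a^\top L_Sw$. Together with \eqref{eq:basic}, this gives
\[
 \Bigl|\int\phi\,w_j\Bigr|
 \leq|a^\top L_Sw|+C\int|q^\top g_j||w_j|\leq C\delta .
\]
Thus $\|L_Gw\|\leq C\delta$, and so $\|L_{S'}w\|\leq C\delta$. The
induction hypothesis bounds $\sum_{i\in S'}\|w_i\|_1$ by
$C\delta^{1/N(S')}$. Since $N(S')\leq N(S)$, we again obtain
\eqref{eq:induction}.
\qed

\section{Proof of Lemma \ref{lem:pulse}}
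\label{app:pulse}

For $s\in[0,\tau/2]$, the vectors
$h^{(k)}(s)=e^{-Fs}(-F)^kb$, $0\leq k<d$, form a basis of $\RR^d$. Let
$y_k(s)$ be the coordinates of $y$ in this basis. Then
$y_{d-1}(s)=a^\top e^{Fs}y$, where $a^\top F^kb=0$ for $k<d-1$ and
$a^\top(-F)^{d-1}b=1$. The matrix $(a^\top F^{i+k}b)_{0\leq i,k<d}$ is
anti-triangular with nonzero anti-diagonal, so the rows $a^\top F^i$,
$0\leq i<d$, are independent. Hence $y_{d-1}(\cdot)$ vanishes
identically only for $y=0$, and $\max_s|y_{d-1}(s)|$ is a norm of $y$.

Choose $s$ attaining this maximum, and put
$\varepsilon=2|y_{d-1}(s)|^{1/d}$. Then
\begin{equation}
 c\|y\|\leq\varepsilon^d\leq C\|y\|.
 \label{eq:eps}
\end{equation}
For small $y$ we have $d\varepsilon\leq\tau/2$. All error terms below
are uniform in $s$ and $y$.

Let $I_i=[s+i\varepsilon,s+(i+1)\varepsilon)$ for $0\leq i<d$, and
\[
 \phi_k=\sum_{i=0}^k(-1)^{k-i}\binom ki\chi_{I_i},\qquad0\leq k<d.
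\]
The vector $\int h\phi_k$ is the integral over $I_0$ of the $k$th
forward difference of $h$ with step $\varepsilon$. Therefore
\[
 \int h\phi_k=\varepsilon^{k+1}\bigl(h^{(k)}(s)+O(\varepsilon)\bigr).
\]
For small $\varepsilon$ there is thus a unique
$z=\sum_k\beta_k\phi_k$ with $\int hz=y$, and
\[
 \beta_k\varepsilon^{k+1}=y_k(s)+O(\varepsilon\|y\|).
\]
By \eqref{eq:eps}, $\beta_k=O(\varepsilon)$ for $k<d-1$, and
$\beta_{d-1}=\pm2^{-d}+O(\varepsilon)$. So the value of $z$ on $I_i$ is
\[
 \pm2^{-d}(-1)^{d-1-i}\binom{d-1}{i}+O(\varepsilon).
\]
For small $\varepsilon$ these values alternate in sign and have modulus
between $2^{-d-1}$ and $1$. With \eqref{eq:eps}, this gives the bounds
on $\|z\|_\infty$ and $\|z\|_1$.

Finally, choose $p\neq0$ with $p^\top h(s+i\varepsilon)=0$ for
$1\leq i\leq d-1$. The functions $q^\top h$, $q\in\RR^d$, form an
exponential space of dimension $d$. By Lemma~\ref{lem:zeros}, for small
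$\varepsilon$ these $d-1$ zeros of $p^\top h$ are simple, and there are
no others in $[s,s+d\varepsilon]$. Hence $p^\top h$ also alternates in
sign on the intervals $I_i$. Replacing $p$ by $-p$ if necessary, we
obtain $z\,p^\top h\geq0$.
\qed

\end{document}
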